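# The Complexity of Learning Non-Markovian Reward Models in Every Finite Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewards that depend on history can be represented by a Mealy machine, and Angluin's $L^*$ algorithm learns such machines with polynomially many queries. In a Markov decision process (MDP), however, a query is a sequence of observations that the agent has to bring about, and chance may prevent it. We determine how long learning then takes.

To every finite labelled MDP we attach a *residual entropy*, which measures the part of a trace that no strategy can reproduce. We give an algorithm that learns the rewards, and matches a demonstrating expert, in time exponential in this entropy and polynomial in everything else. Our main result is the converse. Assuming local pseudorandom generators, no learner in any fixed finite environment does better, up to a constant factor and an additive polylogarithmic term in the exponent. No structural assumption on the environment is needed. For deterministic labelled MDPs the additive term is logarithmic, so polynomial-time learnability is characterized exactly.

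Moreover, we prove that it is undecidable whether the residual entropy of a finite environment is bounded or grows like a power of the horizon. Under the same assumption, no algorithm can tell in which environments rewards are efficiently learnable.

## 1 INTRODUCTION

Many tasks are rewarded only when their steps are done in the right order. A reward of this kind is a function of the history, and a Mealy machine reading the agent's observations is a convenient model for it. Rens, Raskin, Reynouard and Marra [1] proposed to learn this machine with $L^*$ [2] inside a known MDP. They answer each membership query by planning for the queried trace and retrying until it occurs. They prove that the agent eventually attains a value named by an expert.

This leaves open how long learning takes. One query may need exponentially many attempts. Yet a better learner might avoid that query, or extract what it needs from the failed attempts. The question is therefore which environments permit efficient learning *by any method*.

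An expert value alone cannot make learning efficient. If a machine pays only for one secret sequence of $H$ binary choices, finding the sequence takes $2^{\Omega(H)}$ episodes even when the optimal value is known. We therefore let the expert give demonstrations, which take the place of Angluin's counter-examples.

Let $p(w)$ be the largest probability with which the agent can produce the trace $w$. This is the value of the planning problem called *MAX* in [1]. For episodes of length $H$ with trace $W$, and $0<\gamma\le1$, define the *residual entropy*

$$\mathcal E_\gamma(H)=\frac1\gamma\,\log\,\max_\pi\ \mathbb E_\pi\big[p(W)^{-\gamma}\big].$$

It is zero in a deterministic environment. When the agent has no choices, it is the Rényi entropy of order $1-\gamma$ of the trace.

Our contribution is to show that this quantity governs learning in every finite environment.

1. Rewards can be learned, and the expert matched, in time $2^{\mathcal E_\gamma(H)}$ times a polynomial (Theorem 4.1).
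2. Conversely, a learner whose dependence on the horizon is $\tau(H)$ exists only if $\mathcal E_\gamma(H)=O(\log\tau(H)+\operatorname{polylog}H)$ for some $\gamma$ (Theorem 3.1). This assumes local pseudorandom generators.
3. The resulting classification of environments is undecidable (Theorem 6.1).

Most of the paper is devoted to the converse. The reward machine sees neither states nor actions. A learner may therefore imitate the expert by a hidden route, and may choose which part of a trace to leave to chance. A hard machine must defeat all such routes with little memory.

**Related Work** Reward machines have been inferred by discrete optimization [3], by automata learning combined with reinforcement learning [4, 5, 6], and from observed policies [7]. These works establish convergence or identifiability, or give empirical evidence. Ronca and De Giacomo [8] obtain polynomial bounds for regular decision processes. Their bounds depend on reachability and distinguishability parameters of the unknown process, which may be exponentially small.

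Two extreme cases of our question are understood. With full control of the input, automata are learnable in polynomial time [2]. With no control, learning them is cryptographically hard [9], and Daniely and Vardi [10] proved this even for uniformly random inputs. We use their assumption, and their idea of evaluating a local generator by a small automaton. Queries that stay close to the given examples are also known not to help [11]. To the best of our knowledge, no earlier work determines the complexity in an arbitrary environment between the two extremes. Other borrowed ideas are credited where they are used.

Section 2 fixes the model, and Section 3 states the main theorem. Section 4 presents the learner, and Section 5 proves the lower bound. Section 6 applies the result to two domains of [1] and proves undecidability. The last section states what remains open.

## 2 FORMAL PRELIMINARIES

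An *environment* is a tuple $M=\langle S,A,Z,T,s_0\rangle$ with finite sets of states, actions and observations. The rational number $T(s,a,z,s')$ is the probability that action $a$ in state $s$ produces observation $z$ and leads to $s'$. Let $p_{\min}$ be the least positive value of $T$. A *strategy* chooses actions from the history, possibly at random. The *trace* of a history is its word of observations.

The null observations of [1], which the machine ignores, can be contracted. One takes as actions the memoryless strategies, each run until the next non-null observation, and sends runs that never make one to a sink. The horizon then counts non-null observations.

The environment is fixed and known, and **all constants may depend on it**. Logarithms are to base 2, and $H\ge2$.

A *Mealy reward machine* (MRM) is a deterministic finite automaton over $Z$ whose transitions output rational rewards in $[0,1]$. An *episode* starts from $s_0$ and the start node of the machine, and lasts $H$ steps unless it is reset earlier. Its *return* is the sum of its rewards.

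A *learner* is given $H$, an accuracy $\varepsilon$, and a bound $n$ on the description length of an unknown MRM. It may play episodes. It may also request *demonstrations*, which are independent episodes of an unknown expert strategy. In both cases it sees states, observations and rewards. It returns a *predictor*, which is any program that maps the states and observations of an episode to a sequence of rewards.

**Definition 2.1.** Let $\tau(H)\ge H$. The environment is *$\tau$-learnable* if there are a learner and an integer $\alpha\ge1$ such that, for every MRM and every expert, the following holds with probability at least $0.9$. The learner and its predictor run in time $(n\,\tau(H)/\varepsilon)^\alpha$, and the predictor errs on a fresh demonstration with probability at most $\varepsilon$.

Polynomial-time learnability is the case $\tau(H)=H$.

A lower bound needs some assumption. If $\mathrm P=\mathrm{NP}$, one can fit a small machine to the demonstrations in any environment. We use the assumption of [10] on Goldreich's generator [12]. It is stated there for algorithms, and we take it for circuits.

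**Assumption 2.1 (Local pseudorandom generators).** For every $s>1$ there are $k$ and a predicate $\mathsf P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform key $y\in\{0,1\}^N$ and $N^s$ independent uniform $k$-tuples of distinct indices. Label each tuple $(a_1,\dots,a_k)$ by $\mathsf P(y_{a_1},\dots,y_{a_k})$. Then every family of polynomial-size circuits, for all large $N$, has advantage at most $1/3$ in distinguishing these labelled tuples from tuples with independent uniform labels.

We also use two published results.

**Fact 2.1** (Steinke, Vadhan and Wan [13, Theorem 1.5], building on the coin problem [14]). Fix $w\ge3$. If $f:\{0,1\}^m\to\{0,1\}$ is computed by an oblivious read-once branching program of width $w$, then $\sum_i|\mathbb E_x[f(x)(-1)^{x_i}]|\le O(\log m)^{w-2}$, where $x$ is uniform.

**Fact 2.2** ([15, 16]). It is undecidable whether a probabilistic finite automaton with rational probabilities accepts some word with probability greater than $1/2$.

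## 3 MEASURING WHAT CANNOT BE REPRODUCED

### 3.1 Running Example

A robot processes parts in batches and logs a binary reading for each part. It decides where each batch ends, and after any batch it may file a final report. At the start it picks one of three tools.

- With the first tool, readings are fair coin flips.
- With the second, the robot dictates the readings. Each batch damages the tool with probability $1/2$.
- With the third, it also dictates the readings, but must calibrate the tool on one batch of its choice before reporting. Each part of that batch damages the tool with probability $1/2$.

A damaged tool still works, but the report can no longer be filed. The machine sees the readings, the ends of batches and the report. It does not see the tool.

A trace without a report has $p(w)=1$. If the report follows $j$ batches, the shortest having $l$ parts, then $p(w)=2^{-\min(j,l)}$. With the first tool, the robot can make both $j$ and $l$ of order $\sqrt H$. Hence $\mathcal E_\gamma(H)=\Theta(\sqrt H)$. The theorem below shows that the best dependence of the learning time on the horizon is $2^{\Theta(\sqrt H)}$.

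### 3.2 The Characterization

Call $M$ *transparent* if one of the following holds:

- (a) for all $s,a,z$, at most one $s'$ has $T(s,a,z,s')>0$; these are the deterministic labelled MDPs;
- (b) for all $s,z$, at most one action can produce $z$ from $s$.

**Theorem 3.1.** *Suppose Assumption 2.1 holds. For every finite environment $M$ there is a constant $d\ge1$ such that, for every function $\tau(H)\ge2^{(\log H)^d}$,*

$$M\text{ is }\tau\text{-learnable}\iff \mathcal E_\gamma(H)=O(\log\tau(H))\text{ for some }\gamma\in(0,1].$$

*If $M$ is transparent, one can take $d=1$.*

Thus any finite environment is learnable in quasi-polynomial time in $H$ exactly when its residual entropy is polylogarithmic for some $\gamma$. A transparent one is learnable in polynomial time exactly when this entropy is $O(\log H)$ for some $\gamma$. The implication from right to left is unconditional and holds for all $\tau(H)\ge H$.

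### 3.3 Costs and Filters

Every set of words below consists of words of one length, called the length of the set. For such a set $X$, let $F_X(s,s')$ be the largest probability of producing a word of $X$ from $s$ and ending in $s'$. Define $F_X(s)$ likewise, with the last state free. The corresponding *costs* are $C_X=-\log F_X$, and we write $C(X)=C_X(s_0)$. For a single word, $C(w)=-\log p(w)$.

For a concatenation $X=X_1\cdots X_m$ we have

$$C_X(s,s')\ \le\ \min_{s=v_0,v_1,\dots,v_m=s'}\ \sum_{i=1}^m C_{X_i}(v_{i-1},v_i)\ \le\ C_X(s,s')+(m-1)\log|S|. \tag{1}$$

The first inequality follows by playing optimal strategies in succession. The second follows by summing over the intermediate states. Both also hold with the last state free.

A *filter* of size $N$ is a set of words accepted by a layered deterministic automaton with at most $N$ nodes, where missing transitions reject. A concatenation of filters is a filter whose size is at most the sum of their sizes. To *freeze* a factor of a concatenation is to replace it by one of its words.

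## 4 THE FRAMEWORK

### 4.1 Flow of Operation

The queries of $L^*$ are assembled from many fragments. They can be hard to produce even when typical traces are easy. Our learner only queries a demonstrated prefix followed by a single letter or by a freshly sampled suffix. Its hypothesis is a nondeterministic graph from which refuted edges are deleted. The use of sample prefixes as nodes goes back to Angluin [17]. Refutations are located by the prefix substitution of Rivest and Schapire [18].

1. Draw $m=\lceil200\,n|S|H/\varepsilon\rceil$ demonstrations. Their prefixes are the *nodes*, and the empty prefix is the root. Write $s(u)$ for the last state of node $u$. We also write $u$ for its trace.
2. Create an edge $(u,z,u')$ whenever $|u'|=|u|+1$ and some action can produce $z$ while moving from $s(u)$ to $s(u')$. Query $uz$, and label the edge with the last reward of the answer. There are at most $B=m^2H|Z|$ edges.
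3. Plan optimally in the following MDP, which starts at the root. At node $u$ the agent picks an action and receives $(z,s')$ according to $T$. It then picks a remaining edge $(u,z,u')$ with $s(u')=s'$ and collects its label. If there is no such edge, it collects nothing further and acts arbitrarily.
4. Play one episode with this plan, draw one new demonstration, and *check* both. To check an episode with states $s_0,\dots,s_H$ and trace $w$, query $u\,w_{t+1}\cdots w_H$ for every $t$ and every node $u$ of length $t$ with $s(u)=s_t$. Delete each edge $(u,w_{t+1},u')$ between two such nodes whose answers differ in their last $H-t-1$ rewards.
5. Repeat steps 3 and 4 until $\lceil(2/\varepsilon)\ln(100(B+1))\rceil$ consecutive rounds delete nothing.

The learner returns the last plan and a predictor. Given an episode, the predictor finds any path from the root that follows its states and observations, and outputs the labels.

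A query $w$ is answered as in [1]. The learner computes a strategy attaining $p(w)$ by dynamic programming, and repeats it until $w$ occurs.

### 4.2 Guarantees of the Learner

**Theorem 4.1.** *Fix $\gamma\in(0,1]$. With probability at least $0.9$, the learner stops within time $(nH/\varepsilon)^{O(1/\gamma)}\,2^{\mathcal E_\gamma(H)}$, its predictor has error at most $\varepsilon$, and the expected return of its plan is at least that of the expert minus $\varepsilon H$.*

When episodes are repeated with resets, the plan therefore loses at most $\varepsilon$ in mean payoff against the expert.

**Proof** *Accuracy.* Suppose checking an episode deletes nothing, and let $u_0,u_1,\dots$ be a path from the root that follows it. By induction on $t$, the last $H-t$ rewards of $u_tw_{t+1}\cdots w_H$ are those of $w$. So every label on the path is the true reward.

At most $B+1$ graphs occur. By step 5, with probability at least $0.99$ the final graph has probability at most $\varepsilon/2$ of losing an edge in a further round.

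Let $q(u)$ be the node of the unknown machine after $u$. Call an edge $(u,z,u')$ *true* if $z$ takes $q(u)$ to $q(u')$. True edges are never deleted. Consider a triple of time, state and machine node that a demonstration visits with probability $\beta$. A fresh demonstration visits it while the first $m$ do not with probability $\beta(1-\beta)^m\le1/m$. There are at most $n|S|H$ triples after time zero. By Markov's inequality, with probability at least $0.99$ the nodes cover all triples of a fresh demonstration, except with probability $\varepsilon/2$. A covered demonstration can be followed step by step along true edges.

The predictor therefore errs with probability at most $\varepsilon$. Moreover, the planner could imitate the expert along true edges, so its planned value is at least the expert's minus $\varepsilon H/2$. The actual return is at least the planned return unless the check deletes an edge. This loses at most another $\varepsilon H/2$.

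*Time.* Put $\Phi=2^{\gamma\mathcal E_\gamma(H)}$. For a node $u$, let $\psi(u)$ be the maximum of $\mathbb E[p(uW')^{-\gamma}]$, where $W'$ is the trace of the remaining steps under any strategy from $s(u)$. Following the expert for $t$ steps and then switching to the maximizer is itself a strategy. So a demonstrated prefix of length $t$ has $\mathbb E[\psi]\le\Phi$. With probability at least $0.99$, all nodes satisfy $\psi(u)\le\Psi:=100m(H+1)\Phi$.

Fix such nodes. Conditionally on its first $t$ steps, the rest of a checked episode is generated by a strategy from $s_t$. Hence the query asked for a given node and episode has $\mathbb E[p^{-\gamma}]\le\Psi$, counting zero if it is not asked. A query of step 2 has $p(uz)^{-\gamma}\le\Psi/p_{\min}$, because extending a word cannot increase $p$.

There are polynomially many potential queries. By Markov's inequality, with probability at least $0.99$ all those asked have $1/p\le(nH/\varepsilon)^{O(1/\gamma)}\Phi^{1/\gamma}$. A query takes $1/p$ attempts in expectation. One more application of Markov's inequality gives the time bound, with total failure probability at most $0.05$. ∎

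## 5 FORMAL LIMITS ON EVERY LEARNER

We prove the converse in three steps. First, a small automaton can estimate the costs of the word it reads. Second, if $M$ is learnable, then in any likely concatenation of many small filters, *some* factor can be frozen cheaply. Third, in a finite environment this implies that *any* factor can be frozen cheaply. Freezing the whole trace then bounds the residual entropy.

### 5.1 Tracking Costs with Little Memory

Costs are naturally computed backwards, because the best action depends on the rest of the word. A reward machine must read forwards. We will round the available choices block by block, so we need to control the effect of rounding on a long Markov chain.

In the next two lemmas, a *chain* is a time-dependent Markov chain with a fixed number $w$ of states, $m$ steps, a fixed initial state and a set of accepting final states. The symbols $\Gamma,\Gamma_0,\Gamma_1$ denote bounds of the form $(\log4m)^{O(1)}$, with exponent depending only on $w$.

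**Lemma 5.1.** *Let $Y_t$ be the acceptance probability given the state at time $t$, and suppose $Y_0>0$. Then*

$$\sum_t\mathbb E|Y_{t+1}-Y_t|\le\Gamma_1\,Y_0\,(1+\log(1/Y_0)).$$

**Proof** We first bound the sum by $\Gamma_0$. Suppose each step is driven by one fair bit. At each state and time, name the two edges so that bit 1 leads to the larger value of $Y$. The sum is then exactly the one in Fact 2.1.

For a general chain, round the transition probabilities to $O(\log4m)$ bits, which changes the sum by at most 1. Simulate each step by comparing a random number, bit by bit, with $w-1$ thresholds. This needs width at most $w^2$, and inserting intermediate times cannot decrease the sum. So the bound $\Gamma_0$ holds. By adding a step, it also holds for final payoffs in $[0,1]$.

Next, let $N_t\in[0,1]$ be a function of time and state that is a supermartingale from every starting point. Let $V$ be the largest expected total downward movement of $N$, over all starting times and states. Add an absorbing state of value 2, and jump to it at each step with the probability that makes $N$ a martingale. A jump ever occurs with probability at most $1/2$. Split the movement of the original process into the parts before, at and after the jump. This gives $V\le2\Gamma_0+1+V/2$, so $V\le4\Gamma_0+2$.

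Finally, for $a=1,\frac12,\frac14,\dots$, apply this to $N_t=\min(Y_t,a)/a$ from the first time that $Y_t>a/2$. Such a time exists with probability at most $\min(1,2Y_0/a)$. So the steps that start with $Y_t\in(a/2,a]$ contribute at most $\min(a,2Y_0)(4\Gamma_0+2)$ to the expected downward movement of $Y$. Sum over $a$. The expected variation of a martingale is twice its expected downward movement, and the lemma follows. ∎

For a probability $x>0$, put $\ell(x)=1+\ln(1/x)$. Given $\zeta\in(0,1]$, the *cell* of a distribution records its support and, for each positive entry $x$, the integer $\lfloor\log_{1+\zeta}\ell(x)\rfloor$.

**Lemma 5.2.** *Suppose two chains differ only in their transition rows, and corresponding rows lie in the same cell. Then their acceptance probabilities are both zero, or their values of $\ell$ differ by a factor of at most $e^{\zeta\Gamma}$.*

**Proof** The supports agree, so assume both probabilities are positive. Interpolate corresponding rows $P,P'$ by $P_\lambda\propto P^{1-\lambda}(P')^{\lambda}$ for $\lambda\in[0,1]$. Entrywise, $|\ln(P'/P)|\le\zeta\min(\ell(P),\ell(P'))$. The normalizing sum lies between $1/(ew^2)$ and 1; the lower bound comes from the largest entry of $P$. Hence the score $\xi=\partial_\lambda\ln P_\lambda$ satisfies $|\xi|\le O(\zeta)\,\ell(P_\lambda)$. It has mean zero in each row, so in the interpolated chain

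$$\partial_\lambda Y_0=\sum_t\mathbb E\big[\xi_t\,(Y_{t+1}-Y_t)\big],$$

where $\xi_t$ is the score of the transition taken at time $t$.

Call a transition *rare* if its probability is below $m^{-2}$. The others have $|\xi|=O(\zeta\log4m)$. By Lemma 5.1, they contribute at most $O(\zeta\Gamma_1\log4m)\,Y_0\,\ell(Y_0)$ in absolute value.

For rare transitions use $|Y_{t+1}-Y_t|\le Y_t+Y_{t+1}$. Since $x\ell(x)\le2\sqrt x$, the terms with $Y_t$ contribute $O(\zeta Y_0)$. The terms with $Y_{t+1}$ contribute $O(\zeta Y_0)\,\mathbb E[\Lambda\mid\text{accept}]$, where $\Lambda$ is the sum of $\ell(P_\lambda)$ over the rare transitions taken. We have

$$\mathbb E[e^{\Lambda/2}]\le(1+w\sqrt e/m)^m=O(1),$$

so Jensen's inequality gives $\mathbb E[\Lambda\mid\text{accept}]=O(\ell(Y_0))$.

Altogether $|\partial_\lambda\ln\ell(Y_0)|\le\zeta\Gamma$. Integrate over $\lambda$. ∎

**Proposition 5.1.** *There is a constant $d\ge1$ with the following property. For every constant $\eta\in(0,\frac12]$ and every length $l\le H$, the set $Z^l$ can be partitioned into at most $2^\sigma$ filters of size $2^\sigma$, where $\sigma=O_\eta((\log H)^d)$, such that words $x,x'$ in the same filter satisfy*

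$$\big|\min(C_x(s,s'),K)-\min(C_{x'}(s,s'),K)\big|\le\eta K+1 \tag{2}$$

*for all $s,s'$ and all $K\ge0$. If $M$ is transparent, one can take $d=1$.*

We call these filters *classes*, and write $[x]$ for the class of $x$.

**Proof** Suppose first that $M$ is transparent. Then $F_{xz}(s,s'')$ is the maximum over $s'$, in case (a), or the sum over $s'$, in case (b), of $F_x(s,s')F_z(s',s'')$. Maintain this matrix, rounding each positive entry down to a power of $2^{1/H}$ after every letter. Each entry takes $O(H^2)$ values, and the total error in cost is at most 1. Let the final matrix define the class.

In general we use merge-and-reduce [19]. Pad the word to a length that is a power of two, using a letter that leaves the state unchanged. To each dyadic block $x$ and state $s$ we assign a set $\Sigma_x(s)$ of distributions on $S\cup\{\dagger\}$, where $\dagger$ is an absorbing failure state.

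- For a letter $z$, take one distribution per action, sending all outcomes with another observation to $\dagger$.
- For a block $x=x_1x_2$, form every distribution obtained by applying a member of $\Sigma_{x_1}(s)$ and then, from each resulting state $s'\in S$, a member of $\Sigma_{x_2}(s')$. Replace each such distribution by a fixed representative of its cell.

The largest value of $\ell$ grows by a factor of at most 4 per level. So only $O(\zeta^{-1}\log H)^{|S|+1}$ cells occur, and a summary $\Sigma_x$ can be stored with one bit per state and cell. An automaton reading from left to right needs at most one pending summary per level. Let the summary of the whole word define the class.

For each level, consider the decision process with one step per block $y$, whose choices at $s$ are the members of $\Sigma_y(s)$. At the lowest level, its optimal probability of moving from $s$ to $s'$ is $F_x(s,s')$. Merging pairs of blocks preserves this optimum. Rounding changes its value of $\ell$ by a factor of at most $e^{\zeta\Gamma}$. To see this, apply Lemma 5.2 to an optimal deterministic Markov strategy on either side. At the top level, the optimum depends only on the class.

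Take $\zeta=\eta/(2\Gamma\lceil\log H\rceil)$. Within a class, the values $F_x(s,s')$ are then all zero, or their values of $\ell$ agree up to a factor $e^\eta$. This gives $C_{x'}\ge(1-\eta)C_x-1$ and the symmetric inequality, which imply (2). The memory is polylogarithmic, with an exponent independent of $\eta$. ∎

### 5.2 Freezing One of Many Factors

If no factor can be frozen cheaply, each factor is unpredictable whatever the learner does. A machine can then hash the factors into the input of a pseudorandom generator. The learner might discover the hash functions and bias their values, so the reduction watches for such a bias.

**Proposition 5.2.** *Suppose Assumption 2.1 holds and $M$ is $\tau$-learnable. There are constants $k,c,D_0\ge1$ such that the following holds for all $H$ and all $b\ge D_0\log\tau(H)$. Let $L_0,\dots,L_{k+1}$ be filters of size $2^b$ whose concatenation $L$ has length at most $H$ and $C(L)\le b$. Then one of $L_1,\dots,L_k$ can be frozen so that the concatenation has cost at most $cb$.*

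**Proof** Let $\alpha$ be the learner's exponent, and take $k$ and $\mathsf P$ from Assumption 2.1 with $s=6\alpha+1$. We prove the claim for integer $b$ with $c=24\alpha+3$. Rounding $b$ up then at most doubles $c$. Suppose there are counter-examples with arbitrarily large $b$, and put $N=2^b\ge\tau(H)$.

*The instance.* Say that an episode *passes* if its trace begins with $x_0\cdots x_{k+1}$, where $x_i\in L_i$. The expert maximizes the probability of passing, which is at least $1/N$. Its strategy is a table indexed by states and filter nodes.

For $1\le i\le k$, define a hash function $h_i$ by drawing an independent uniform residue modulo $N$ for each position and letter, and adding these along the word. Distinct words collide with probability $1/N$. The *hash* of a passing episode is $a=(h_1(x_1),\dots,h_k(x_k))$.

Given a key $y\in\{0,1\}^{k\times N}$, the machine pays the *label* $\mathsf P(y_{1,a_1},\dots,y_{k,a_k})$ at the moment an episode passes. All other rewards are zero. It stores a filter node, one partial hash and at most $k$ key bits. So it has $O(N^2)$ nodes, and $n=N^3$ bounds its description for large $N$.

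*The experiment.* Run the learner with $\varepsilon=1/(10N)$, cutting it and its predictor off after $N^{6\alpha}$ steps. Test the predictor on $N^2$ fresh demonstrations, and accept if it fails on at most $N/4$ of them. There are at most $q=2N^{6\alpha}$ episodes.

In the *real* experiment, labels come from the machine. It accepts with probability at least $0.9-o(1)$. In the *ideal* experiment, every passing episode gets a fresh random label. Each test then fails with probability at least $1/(2N)$, so it accepts with probability $o(1)$.

*The hashes are balanced in the ideal experiment.* Fix the configuration of the experiment at the start of an episode. Let $\nu(a)$ be the probability that this episode passes with hash $a$. Let $\bar\nu$ be the average of $\nu(a)$ over the $N^k$ values of $a$, and put $\Delta=\sum_a|\nu(a)-\bar\nu|$. In the ideal experiment, the configuration is independent of the hash functions.

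For a fixed $i$, let $\mu(u,x)$ be the probability of passing with $x_0\cdots x_{i-1}=u$ and $x_i=x$. Write $\mu(u)=\sum_x\mu(u,x)$. Conditioning on the state after $u$ gives

$$\sum_u\max_x\mu(u,x)\ \le\ \sum_{s\in S}F_{L_0\cdots L_{i-1}}(s_0,s)\,\max_{x\in L_i}F_{xL_{i+1}\cdots L_{k+1}}(s)\ \le\ |S|\,N^{-c}.$$

The last inequality holds because freezing $L_i$ always costs more than $cb$. The second-moment computation of the leftover hash lemma [20] gives

$$\mathbb E_{h_i}\sum_{j\bmod N}\Big|\mu(u,h_i^{-1}(j))-\frac{\mu(u)}N\Big|\ \le\ \sqrt{N\,\mu(u)\,\max_x\mu(u,x)}.$$

By Cauchy–Schwarz, the sum of this over $u$ is at most $\sqrt{|S|N^{1-c}}$. Replacing the coordinates of the hash by uniform ones, from last to first, yields $\mathbb E[\Delta]\le k\sqrt{|S|N^{1-c}}$. Put $\beta=1/(200q)$. By Markov's inequality and the choice of $c$, with probability $1-o(1)$ every episode has $\Delta\le\beta$.

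Now add a monitor to both experiments. Before each episode it estimates $\Delta$ to within $\beta$, with failure probability at most $\beta$. It does so by simulating the episode polynomially many times from the current configuration. No labels are needed, because a simulation can stop as soon as it passes. If the estimate exceeds $2\beta$, the experiment accepts at once. The real experiment still accepts with probability at least $0.9-o(1)$. The ideal one accepts with probability at most $0.005+o(1)$.

*The distinguisher.* We receive $(kN)^{6\alpha+1}$ labelled tuples for a key of length $kN$, viewed as $k$ rows. Keep the tuples whose $i$th index lies in row $i$ for every $i$. With probability $1-o(1)$, this leaves at least $q$ labelled, independent, uniform elements of $(\mathbb Z/N)^k$.

Draw the hash functions and run the monitored experiment, reserving a new tuple $a$ for each episode. If the episode does not pass, keep it. If it passes, rewind and resample it until it passes with hash $a$, and give it the label of $a$. Give up after $R=N^k/\beta$ attempts.

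Unless the estimate failed, an episode that is played has $\Delta\le3\beta$. Resampling changes the weight of hash $a$ from $\nu(a)$ to $\bar\nu$, and preserves the law of the episode given its hash. The probability of giving up is

$$\sum_a\bar\nu\,(1-\nu(a))^R\le\Delta+N^k/R\le4\beta.$$

Each episode is therefore simulated within total variation distance $8\beta$, counting a failed estimate. The whole run is within $8q\beta=0.04$ of the real experiment if the labels come from a key, and within $0.04$ of the ideal one if they are random.

With the filters and the expert's table wired in, this is a circuit of size polynomial in $N$, since $k$ is constant. Its advantage exceeds $0.8$ for infinitely many $N$, contradicting Assumption 2.1. ∎

### 5.3 Freezing Any Factor

Applying Proposition 5.2 to smaller and smaller parts of a trace does not suffice. Every application multiplies the cost by $c$, so we can afford only a constant number of them. We will instead shorten the trace to a constant number of pieces, freeze those, and transfer the result back. Shortening is possible because the dynamics do not depend on time.

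The induction is on the number of essentially different cheap ways to produce a word. The definition is an additive version of the fooling sets of communication complexity. The counting of detours is in the spirit of limitedness arguments for distance automata [21, 22].

**Definition 5.1.** An *$(r,\theta,\mu)$-system* for a word $x$ is a list of pairs of states $(v_1,v_1'),\dots,(v_r,v_r')$ such that $C_x(v_j,v_j')\le\theta$ for all $j$, and for all $i\ne j$,

$$C_x(v_i,v_j')+C_x(v_j,v_i')\ \ge\ C_x(v_i,v_i')+C_x(v_j,v_j')+\mu.$$

We call $\mu$ the *margin*. If $\mu>0$, the states $v_j$ are distinct, so $r\le|S|$. Every word has a system with $r=0$.

**Proposition 5.3.** *Suppose Assumption 2.1 holds and $M$ is $\tau$-learnable, where $\log\tau(H)\ge(\log H)^d$ and $d$ is as in Proposition 5.1. For each $r\in\{0,\dots,|S|+1\}$ there is a constant $c_r\ge1$ with the following property. For every $\delta\in(0,1]$ there is a constant $D$ such that, for all $H$ and all $b\ge D\log\tau(H)$:*

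*If $U,V$ are filters of size $2^b$, every word of $X$ has an $(r,b,\delta b)$-system, $UXV$ has length at most $H$, and $C(UXV)\le b$, then $C(UxV)\le c_rb$ for some $x\in X$.*

Note that $X$ need not be a small filter, and that $c_r$ does not depend on $\delta$.

**Proof** We use downward induction on $r$. For $r=|S|+1$ the set $X$ would be empty, so the hypotheses cannot hold. Assume the claim for $r+1$, and take $k,c$ from Proposition 5.2. We may assume that $X$ has positive length. Define, in this order,

$$J=\lceil3c_{r+1}^k\rceil,\qquad Q=J+2r+1,\qquad m_0=|S|^{r+1}(Q+2)^{|S|},$$

$$b_1=(4m_0+6)\,b,\qquad\theta=c^{m_0}b_1,\qquad K=J\theta,\qquad c_r=(Q+2)\frac Kb+2(Q+1).$$

The ratios $\theta/b$ and $K/b$ are constants that do not depend on $\delta$.

Use the classes of Proposition 5.1 with $\eta=\delta b/(40K)$, and put $g=\log(2|S|^2(H+1)^2)$. Choose $D\ge D_0$ so large that

$$\sigma\le b,\qquad g\le\delta b/4,\qquad\log(1/p_{\min})\le b,\qquad\eta K+1\le\delta b/20.$$

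Also take $D$ at least as large as the constant that the induction hypothesis gives for $\delta'=\delta b/(8c_{r+1}^k\theta)$.

*Step 1: a typical word.* Play an optimal strategy for $UXV$. In a successful run, let $x\in X$ be the middle word, of length $l$, and let $\rho^0_0,\dots,\rho^0_l$ be the states visited along it. Write $x(t,t']$ for the factor between times $t$ and $t'$. We claim that some successful run satisfies

$$C_U(s_0,\rho^0_0)\le3b,\qquad C_V(\rho^0_l)\le3b,\qquad C_{[\,x(t,t']\,]}(\rho^0_t,\rho^0_{t'})\le3b\quad\text{for all }t\le t'. \tag{3}$$

Indeed, a violation is specified by its times, states and class. There are at most $2^{g+\sigma}$ possibilities, and each has probability at most $2^{-3b}$. Their total is below the success probability, which is at least $2^{-b}$.

Fix a run satisfying (3). We show that its word satisfies $C(UxV)\le c_rb$.

*Step 2: tracks.* Let $(v_j,v_j')$, for $1\le j\le r$, be the system of $x$. For each $j$ there is a sequence of states $\rho^j_0=v_j,\dots,\rho^j_l=v_j'$, called *track $j$*, such that for all $t\le t'$,

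$$C_{x(0,t]}(v_j,\rho^j_t)+C_{x(t,t']}(\rho^j_t,\rho^j_{t'})+C_{x(t',l]}(\rho^j_{t'},v_j')\le C_x(v_j,v_j')+g. \tag{4}$$

To find it, sample a run of an optimal strategy for $F_x(v_j,v_j')$, conditioned on success. By a union bound, with probability at least $1/2$ each pair of states that it visits at times $t\le t'$ has conditional probability at least $2^{-g}$. This implies (4).

Two consequences follow. First, following a track across any factor of $x$ costs at most $b+g\le2b$. Second, the endpoints of the tracks on any factor form an $(r,2b,\delta b/2)$-system for that factor. To see this, use (1) to bound $C_x(v_i,v_j')$ by following track $i$ before the factor and track $j$ after it. Do the same with $i$ and $j$ exchanged, add the two bounds, and apply (4). The margin that remains is $\delta b-2g\ge\delta b/2$. In particular, distinct tracks never meet.

*Step 3: pieces.* Cut $x$ from left to right. Each *piece* is the shortest non-empty prefix of the remainder that has no $(r+1,\theta,\delta b/2)$-system. If there is no such prefix, the remainder is the last piece. Every piece thus has the form $y=y'z$, where $z$ is a letter and $y'$ is empty or has an $(r+1,\theta,\delta b/2)$-system.

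Let $y=x(t,t']$ be a piece other than the last, and suppose $C_y(s,s')\le\theta$. Adding $(s,s')$ to the endpoints of the tracks does not give such a system. So for some $j$,

$$C_y(s,\rho^j_{t'})+C_y(\rho^j_t,s')<\theta+2b+\delta b/2\le K. \tag{5}$$

We then say that the step $(s,s')$ *touches* track $j$.

*Step 4: routes and shortening.* A *route* assigns a state to each boundary of the pieces, including both ends. Each of the following must cost at most $K$: reaching its first state through $U$, each step across a piece, and producing $V$ from its last state. A step is a *detour* unless it is a step of one of the tracks $1,\dots,r$.

Since the tracks are disjoint, a route follows a single track between detours. By (1) and Step 2, a route with at most $Q$ detours gives

$$C(UxV)\le(Q+2)K+(Q+1)\,2b=c_rb.$$

It remains to find such a route.

At each boundary, record the states $\rho^0,\dots,\rho^r$. Also record, for every state $s$, the least number of detours of an initial part of a route that ends there in $s$, ignoring the condition on $V$. Truncate this number at $Q+1$, and use $Q+1$ if there is no such part. These numbers are determined by those at the previous boundary, the piece, and the track steps across it.

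If two boundaries have the same record, delete the pieces between them. The sequences $\rho^0,\dots,\rho^r$ still join up, and all later records are unchanged. Repeating this leaves pieces $y_1,\dots,y_m$ with $m\le m_0$ and the same final record. So it suffices to find a route with at most $Q$ detours through these pieces.

*Step 5: freezing the shortened word.* Write $y_i=y_i'z_i$, and consider

$$U\,[y_1']\,z_1\cdots[y_m']\,z_m\,V.$$

Its length is at most $H$. Following $\rho^0$ and using (3), its cost is at most $b_1$. Any concatenation of consecutive factors, frozen or not, is a filter of size $2^{b_1}$. We count the class of the empty word as frozen.

While at least $k$ classes are unfrozen, group the factors into $k+2$ filters so that each of the middle $k$ contains an unfrozen class. The outer two contain $U$ and $V$. Apply Proposition 5.2, at the successive scales $b_1,cb_1,c^2b_1,\dots$. After at most $m_0$ applications, fewer than $k$ classes are unfrozen and the cost is at most $\theta$.

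In a remaining class, the word $y_i'$ has an $(r+1,\theta,\delta b/2)$-system. Since $K\ge3\theta$, the inequalities of this system still hold when costs are truncated at $K$. By (2), truncated costs vary by at most $\delta b/20$ within a class. So every word of $[y_i']$ has an $(r+1,2\theta,\delta b/4)$-system.

Freeze the remaining classes one at a time by the induction hypothesis, with parameter $\delta'$ and scales $2\theta,2c_{r+1}\theta,\dots$. All classes are then frozen, and the cost is at most $2c_{r+1}^k\theta$.

By (1), there is a sequence of states between the factors whose costs sum to at most $2c_{r+1}^k\theta+(2m_0+1)\log|S|$. Replace each frozen word by the original word $y_i'$ of its class. By (2), this adds at most $m_0\delta b/20$, since all the costs involved stay below $K$. The two error terms together are less than $\theta$. We obtain a route through $y_1,\dots,y_m$ whose *total* cost is at most $K=J\theta$.

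*Step 6: removing detours.* At most $J$ steps of this route cost more than $\theta$. Every other step, except possibly the last, touches a track. Assign it to one such track.

For $j=1,\dots,r$ in turn, take the first and the last of the still unmodified steps assigned to $j$. If there are two distinct such steps, join track $j$ during the first, follow it, and return to the route during the last. By (5), the result is again a route. Track $j$ now accounts for at most two detours. In the end there are at most $J+1+2r=Q$ detours, as required. ∎

**Proof of Theorem 3.1** The implication from right to left is Theorem 4.1. For the converse, apply Proposition 5.3 with $r=0$ and $\delta=1$, letting $U$ and $V$ contain only the empty word. For $b\ge b_0:=D\log\tau(H)$, take

$$X=\{w\in Z^H: C(w)>c_0b\}.$$

The conclusion of the proposition fails for this set, so $C(X)>b$. Hence every strategy satisfies $\Pr[C(W)>c_0b]<2^{-b}$ for all $b\ge b_0$. With $\gamma=1/(2c_0)$, integrating this tail gives

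$$\mathbb E[p(W)^{-\gamma}]\le2^{b_0/2}+1.$$

Therefore $\mathcal E_\gamma(H)=O(\log\tau(H))$. ∎

## 6 CLASSIFYING ENVIRONMENTS

### 6.1 Two Benchmark Domains

In the Treasure-Map world of [1], getting stuck only delays the next observation. Once null steps are contracted, every possible trace can be produced with probability 1. The residual entropy is zero, and all reward machines are learnable in polynomial time.

In the Office-Bot domain, an occupant asks at random for mail or a doughnut. Whatever the robot does, each answer has probability bounded away from 1. A robot that keeps asking shows that $\mathcal E_\gamma(H)=\Theta(H)$. The particular machine used in [1] is easy to learn. Under Assumption 2.1, however, this environment is not $2^{o(H)}$-learnable.

### 6.2 The Classification Is Undecidable

One might hope to settle every environment by a similar inspection. This is impossible, even for the two ends of the scale. The proof adapts the races between probabilistic automata used by Freivalds [23] and by Gimbert and Oualhadj [16]. We nest one further repetition to make the acceptance probability stretched-exponentially small.

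**Theorem 6.1.** *No algorithm, given a finite environment promised to satisfy one of the following conditions, decides which one holds.*

1. *Every possible trace has $p(w)\ge1/2$.*
2. *There is $\delta>0$ such that $\mathcal E_\gamma(H)\ge H^\delta$ for all $\gamma$ and all large $H$.*

*In the first case the environment is learnable in polynomial time. In the second, under Assumption 2.1, it is not $2^{H^{o(1)}}$-learnable.*

**Proof** Let $\mathcal A$ be a probabilistic automaton over $\Sigma$, and let $\mathcal A(y)$ be its probability of accepting $y$. Add three separators $\#_1,\#_2,\#_3$. We read a word as a sequence of *phases* ended by $\#_3$. A phase is a sequence of *rounds* ended by $\#_2$, and a round is a sequence of *trials* $y\in\Sigma^*$ ended by $\#_1$. Incomplete items are ignored. A round is *won* if all its trials succeed, and a phase is *lost* if none of its rounds is won.

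Consider two finite-state testers, in each of which trials succeed independently.

- In the first, trial $y$ succeeds with probability $\mathcal A(y)$. This tester is satisfied if some phase has been lost.
- In the second, each trial succeeds with probability $1/2$. This tester is satisfied if no phase has been lost.

Let $G(v)$ be the average of their probabilities of being satisfied after the word $v$.

If $\mathcal A(y)\le1/2$ for all $y$, the first tester is at least as likely as the second to lose a phase. Hence $G(v)\ge1/2$ for all $v$.

Suppose instead that $a=\mathcal A(y)>1/2$ for some $y$, and put

$$v_j=\Big(\big((y\#_1)^j\#_2\big)^{2^{j-1}}\#_3\Big)^{2^j}.$$

The first tester loses a given phase with probability at most $\exp(-(2a)^j/2)$. The second loses it with probability at least $1/2$. Therefore

$$G(v_j)\le2^j\exp(-(2a)^j/2)+2^{-2^j},\qquad|v_j|=\Theta(j4^j).$$

Now build the environment. In its first step, which has a fixed observation, the agent chooses one of two modes.

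- In the *noisy* mode, it chooses a letter at each step. The observation is this letter together with a fair random bit.
- In the *exact* mode, it chooses both the letter and the bit. One of the two testers, selected by a fair coin on entry, reads the letters.

The agent may also stop, after which a special observation repeats forever. In the exact mode it may stop only while its tester is satisfied. An unavailable action behaves like some fixed available one.

A possible trace that does not stop has $p(w)=1$. A trace that stops after the letters $v$ has

$$p(w)=\max\big(2^{-|v|},G(v)\big).$$

If $\mathcal A$ accepts no word with probability above $1/2$, the first condition holds. Otherwise, let the agent play the longest $v_j$ that fits in the noisy mode, and then stop. Every resulting trace has $p(w)\le2^{-H^\delta}$, for some $\delta>0$ and all large $H$. So the second condition holds.

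Undecidability follows from Fact 2.2. The statements on learnability follow from Theorems 4.1 and 3.1. ∎

## 7 CONCLUSION

We showed that the difficulty of learning a non-Markovian reward model in a finite environment is governed by one planning quantity, the probability of reproducing a trace. A learner can pay for its experiments at the rate given by the residual entropy. Assuming local pseudorandom generators, no learner can do essentially better. The growth of this entropy cannot, in general, be decided from the environment.

Three limitations remain. First, for environments that are not transparent, polynomial-time learnability is only bracketed: residual entropy $O(\log H)$ is sufficient, and $O((\log H)^d)$ is necessary. Proposition 5.1 is the only source of this gap. Second, the constants in the lower bound grow rapidly with the number of states, so it does not address environments that grow with the horizon. Third, the lower bound concerns learning the reward model. Merely matching the expert can be easier, for instance when the agent has no choices, and classifying that task in every finite environment is open.
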